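# Which Broyden Updates Can Choose Their Own Proximal Metric?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a conceptual proximal point method in $\mathbb R^N$, proposed by Bonnans, Gilbert, Lemaréchal and Sagastizábal. Its metric is updated by a quasi-Newton formula, applied to the Moreau-Yosida regularization that this same metric defines. We take exact proximal points and a Broyden formula with fixed parameter $\phi\in[0,1]$. For $0<\phi<1$ and $N\ge2$, the method minimizes every closed function that is uniformly convex of order $p$ if and only if $p\le 2+1/(N-1)$. Both ends of the family are exceptional. For $N\ge 2$, BFGS is the only member that minimizes every differentiable convex function with bounded level sets. DFP is the only member that can fail on a strongly convex function. It does so in every dimension $N\ge12$, whereas the other members converge r-superlinearly on strongly convex functions, without any smoothness assumption.

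**Key-words:** Broyden family, convex optimization, global and superlinear convergence, Moreau-Yosida regularization, proximal point, uniform convexity, variable metric.

## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, with a nonempty bounded set of minimizers. Its level sets are then bounded. A symmetric positive definite matrix $M$ defines the norm $|x|_M:=\langle Mx,x\rangle^{1/2}$ and the proximal point

$$P_M(x):=\operatorname{argmin}_z\{f(z)+\tfrac12|z-x|_M^2\}.\tag{1}$$

The optimal value in (1) is the Moreau-Yosida regularization of $f$. Its gradient at $x$ is $M(x-P_M(x))$.

Bonnans, Gilbert, Lemaréchal and Sagastizábal [2] describe three ways of combining (1) with quasi-Newton updates. In their second pattern, (AP2), one matrix serves both to define the regularization and to approximate its Hessian. They regard this pattern as the ideal one for nonsmooth problems. However, its circularity makes it hard to analyze, and they turn to a pattern that requires $\nabla f$.

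We ask *which of the classical updates survive this circularity, and on which functions*. The updates are those of the convex Broyden family,

$$B_\phi(M,y,s):=M-\frac{Mss^{\mathrm T}M}{|s|_M^2}+\frac{yy^{\mathrm T}}{\langle y,s\rangle}+\phi\,|s|_M^2\,ww^{\mathrm T},\qquad w:=\frac{y}{\langle y,s\rangle}-\frac{Ms}{|s|_M^2}.\tag{2}$$

It runs from BFGS ($\phi=0$) to DFP ($\phi=1$). With exact proximal points, and with the secant pair of [2, (8)] taken in the current metric, (AP2) reads as follows.

- **Broyden proximal algorithm (B-AP2):**

STEP 0: Fix $\phi\in[0,1]$, $x_1\in\operatorname{dom}f$ and $M_1\succ0$. Let $n=1$.

STEP 1: Let $x_{n+1}:=P_{M_n}(x_n)$. If $x_{n+1}=x_n$, stop: this point is optimal.

STEP 2: Let $z_n:=P_{M_n}(x_{n+1})$ and

$$s_n:=x_{n+1}-x_n,\qquad u_n:=z_n-x_{n+1},\qquad y_n:=M_n(s_n-u_n).$$

STEP 3: Let $M_{n+1}:=B_\phi(M_n,y_n,s_n)$, or $M_{n+1}:=M_n$ if $y_n=0$. Replace $n$ by $n+1$ and return to Step 1.

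A run *fails* if it is infinite and $f(x_n)\not\to\min f$. The algorithm *minimizes* $f$ if no run fails. We call $f$ *uniformly convex of order* $p\ge2$ if, for some $\mu>0$,

$$\langle g-g',x-x'\rangle\ge\mu|x-x'|^p\quad\text{whenever } g\in\partial f(x),\ g'\in\partial f(x').\tag{3}$$

Such a function has a unique minimizer. The case $p=2$ is strong convexity. Our answer has three parts.

1. Let $0<\phi<1$ and $N\ge2$. The algorithm minimizes every function satisfying (3) **if and only if $p\le2+1/(N-1)$** (Theorems 2.4 and 5.1).
2. Let $N\ge2$. The algorithm minimizes every differentiable convex function with bounded level sets **if and only if $\phi=0$** (Theorems 4.2 and 5.1).
3. Let $N\ge12$. The algorithm minimizes every strongly convex function **if and only if $\phi<1$**. For $\phi<1$, convergence on such functions is r-superlinear in every dimension (Theorems 3.1 and 5.1).

The convergence criterion of [2, Theorem 2.3] is that a run cannot fail if

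$$\sum_n 1/\lambda_{\max}(M_n)=\infty.\tag{4}$$

Lemaréchal and Sagastizábal [7], [8] developed (AP2) further through "reversal" formulae. These rest on the relation $s=u+M^{-1}y$, which we also use. The conceptual methods of [8] employ symmetric rank-one or scalar updates, which never increase the matrix, so that (4) is automatic. Formula (2) does not have this property. Superlinear convergence of BFGS proximal methods is established in [3], [5], [11]. There the quasi-Newton matrix does not define the regularization, and regularity assumptions at the solution are needed.

For line-search methods on smooth convex functions, global convergence is due to Powell [12] for BFGS and to Byrd, Nocedal and Yuan [4] for $\phi<1$. We borrow their use of traces and determinants. Nonconvergence of the classical DFP method was shown recently in [9]. Xie [15] shows that line-search BFGS can fail on nonsmooth functions, even strongly convex ones, in contrast with Theorem 3.1 below. These results concern a different iteration and different secant pairs.

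Section 2 proves convergence up to the critical exponent, and Section 3 gives the superlinear rate. Section 4 treats the additional properties of BFGS. All the counterexamples come from one construction, given in Section 5.

## 2. Global Convergence

We consider only infinite runs. Then $s_n\ne0$, and also $u_n\ne0$, since otherwise $x_{n+1}$ would be optimal. The letters $C$ and $c$ denote positive constants, independent of $n$, whose values may change from line to line. Set $W_n:=M_n^{-1}$ and

$$g_n:=-M_ns_n\in\partial f(x_{n+1}),\qquad h_n:=-M_nu_n\in\partial f(z_n).$$

Thus $y_n=h_n-g_n$ and $s_n=u_n+W_ny_n$. We also use

$$\delta_n:=|s_n|_{M_n}^2,\qquad \nu_n:=\langle y_n,u_n\rangle,\qquad a_n:=\langle y_n,s_n\rangle/\delta_n,\qquad \tau_n:=1-a_n.$$

The subgradient inequality gives $f(z_n)\le f(x_{n+1})\le f(x_n)-\delta_n$. Hence $\{x_n\}$ and $\{z_n\}$ are bounded, and $\sum\delta_n<\infty$.

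### 2.1. One iteration

Here we drop the index $n$ and write $+$ for $n+1$. Monotonicity of $\partial f$ gives $\nu\ge0$. From $s=u+Wy$ we get

$$a\delta=\nu+|y|_W^2,\qquad \tau\delta=\langle Mu,s\rangle=\nu+|u|_M^2.\tag{5}$$

Therefore $a,\tau\in[0,1]$ and $\nu\le\delta$. Moreover $a>0$ when $y\neq0$. Under (3) we have $\nu\ge\mu|u|^p>0$, so no update is skipped.

**LEMMA 2.1.** *If $y\ne0$, then $M_+\succ0$ and the following hold.*

*(i) $\det M_+\le(1-(1-\phi)\tau)\det M$. If $\phi=0$, then $\det M_+=a\det M$ and $M_+\preceq2M$.*

*(ii) $W_+\preceq W+(us^{\mathrm T}+su^{\mathrm T})/(a\delta)$. If $\nu>0$, then also $W_+\preceq W+uu^{\mathrm T}/\nu$.*

*(iii) If $M/K\preceq M_+\preceq KM$, then $\delta_+\le4K\tau\delta$.*

*(iv) If $\tau\le1/2$, then $M/8\preceq M_+\preceq(1+4\sqrt\tau)M$ and $\delta_+\le32\tau\delta$.*

*Proof.* Formula (2) commutes with linear changes of variables. It is also unchanged when $s$ and $y$ are multiplied by the same number. To compare $M_+$ with $M$, we may thus take $M=I$, $s=(1,0,\dots,0)$ and $y=(a,b,0,\dots,0)$. By (5), $b^2\le a\tau$. The matrix $M_+$ is the identity except for its leading block

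$$\begin{pmatrix}a&b\\ b&1+b^2/a+\phi b^2/a^2\end{pmatrix}.$$

The determinant of this block is $a+\phi b^2/a\in[a,a+\phi\tau]$. For $\phi=0$ its trace is at most $2$. This proves positive definiteness and (i).

If $\tau\le1/2$, the absolute row sums of the block are at most $1+3\tau+\sqrt\tau\le1+4\sqrt\tau\le4$, and its determinant is at least $1/2$. This gives the matrix inequalities in (iv).

The matrix (2) increases with $\phi$. Hence $W_+$ is bounded above by the inverse BFGS update, which is

$$W+\frac{us^{\mathrm T}+su^{\mathrm T}}{a\delta}-\frac{\nu\,ss^{\mathrm T}}{(a\delta)^2}.$$

Dropping the last term gives the first bound in (ii). For $\nu>0$, this matrix equals $W+uu^{\mathrm T}/\nu-\nu\zeta\zeta^{\mathrm T}$ with $\zeta=s/(a\delta)-u/\nu$, which gives the second.

Finally, monotonicity gives $\langle g_+-h,s_+-u\rangle\ge0$. Since $\langle h,u\rangle\le0$,

$$\delta_+\le-\langle g_+,u\rangle-\langle h,s_+\rangle\le\sqrt{\delta_+}\,\big(|u|_{M_+}+|h|_{W_+}\big).$$

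By (5), $|h|_W^2=|u|_M^2\le\tau\delta$. This proves (iii), and the choice $K=8$ completes (iv). □

Under (3), summing (i) and (ii) over the iterations gives

$$(1-\phi)\sum_{i<n}\tau_i\le\log\frac{\det M_1}{\det M_n},\qquad \operatorname{tr}W_n\le\operatorname{tr}W_1+\frac1\mu\sum_{i<n}|u_i|^{2-p}.\tag{6}$$

The determinant of $M_n$ never increases. A large eigenvalue must therefore be compensated by small ones, as expressed by

$$\lambda_{\max}(M_n)\le\det M_n\,(\operatorname{tr}W_n)^{N-1}.\tag{7}$$

### 2.2. Uniformly convex functions

Set $\Lambda_n:=\max_{i\le n}\lambda_{\max}(M_i)$.

**LEMMA 2.2.** *For a failing run, there is $\gamma>0$ such that, for all $n$,*

$$|g_n|\ge\gamma,\qquad\delta_n\ge\gamma^2/\Lambda_n,\qquad|u_n|\ge\gamma/\Lambda_n.$$

*In particular, $\Lambda_n\to\infty$.*

*Proof.* By (5), $f(z_n)\ge f(x_{n+1})+\langle g_n,u_n\rangle\ge f(x_{n+1})-\delta_n$. So $f(x_n)$ and $f(z_n)$ have a common limit, which exceeds $\min f$. Since the points are bounded, the subgradient inequality at a minimizer bounds $|g_n|$ and $|h_n|$ away from zero for large $n$. These vectors never vanish, so one lower bound $\gamma$ serves for all $n$. Now use $\delta_n=|g_n|_{W_n}^2\to0$ and $u_n=-W_nh_n$. □

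**LEMMA 2.3.** *Assume $\phi<1$ and (3), and consider a failing run. Then*

$$\operatorname{tr}W_n\le Cn\Lambda_{n-1}^{p-2}\qquad(n\ge2).\tag{8}$$

*Moreover, for fixed $K>0$, every sufficiently large $n$ with $\det M_n\ge n^{-K}$ satisfies*

$$\sum_{i<n}\tau_i\le C\log n\qquad\text{and}\qquad\log\Lambda_n\ge\frac{cn}{\log n}.\tag{9}$$

*Proof.* Inequality (8) and the first part of (9) follow from (6) and Lemma 2.2. Consequently, only $O(\log n)$ indices $i<n$ have $\tau_i>1/64$. There are thus at least $cn/\log n$ consecutive indices $i<n$ with $\tau_i\le1/64$.

At each of them, Lemma 2.1(iv) gives $\delta_{i+1}\le\delta_i/2$. Since $\{\delta_i\}$ is bounded, some $i\le n$ has $\delta_i\le C2^{-cn/\log n}$. Compare this with $\delta_i\ge\gamma^2/\Lambda_n$. □

**THEOREM 2.4.** *Let $0\le\phi<1$, and let $f$ be uniformly convex of order $p$, with $(N-1)(p-2)\le1$. Then every run of (B-AP2) stops at the minimizer of $f$ or converges to it.*

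*Proof.* The iterates are bounded and the minimizer is unique, so it suffices to exclude a failing run. For such a run, (7), (8) and the assumption on $p$ give

$$\lambda_{\max}(M_n)\le Cn^{N-1}\det M_n\;\Lambda_{n-1}.\tag{10}$$

Since $\Lambda_n\to\infty$, infinitely many $n$ satisfy $\lambda_{\max}(M_n)\ge\Lambda_{n-1}$. For these $n$, (10) gives $\det M_n\ge cn^{1-N}$, so (9) holds when $n$ is large.

Fix such an $n$, and let $i<n$. If $\tau_i\le1/2$, Lemma 2.1(iv) gives $\Lambda_{i+1}\le(1+4\sqrt{\tau_i})\Lambda_i$. There are only $O(\log n)$ other indices, and for them (10) gives $\Lambda_{i+1}\le Cn^{N-1}\Lambda_i$. By the Cauchy-Schwarz inequality,

$$\log\Lambda_n\le C\log^2n+4\Big(n\sum_{i<n}\tau_i\Big)^{1/2}\le C\sqrt{n\log n}.$$

For large $n$ this contradicts the second part of (9). □

## 3. Superlinear Convergence

For $p=2$, the same estimates give a rate. As in [14], we pass from a bound on a sum to a bound on a product by the arithmetic-geometric mean inequality.

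**THEOREM 3.1.** *Let $0\le\phi<1$, and let $f$ be strongly convex, with minimizer $\bar x$. For every infinite run of (B-AP2), there is a constant $C$ such that*

$$|x_n-\bar x|\le\Big(\frac{C\log n}{n}\Big)^{n/2}\qquad(n\ge2).$$

*Proof.* By (6) and (7),

$$\operatorname{tr}W_n\le Cn,\qquad\lambda_{\max}(M_n)\le Cn^{N-1}.\tag{11}$$

Hence $\det M_n\ge cn^{-N}$, and (6) gives $\sum_{i<n}\tau_i\le C\log n$.

If $\tau_i\le1/2$, then $\delta_{i+1}\le32\tau_i\delta_i$. For the $O(\log n)$ other indices $i<n$, (11) allows us to apply Lemma 2.1(iii) with $K=Cn^N$. Therefore

$$\delta_n\le\delta_1e^{C\log^2n}\prod_{i<n}32\tau_i\le\Big(\frac{C\log n}{n}\Big)^{n-1}.$$

Strong convexity gives $\mu|x_{n+1}-\bar x|\le|g_n|\le(\lambda_{\max}(M_n)\delta_n)^{1/2}$. The remaining polynomial factors are absorbed by enlarging $C$. □

**REMARK 3.2.** This rate counts exact proximal steps. Superlinear convergence can also be forced by sending $M_n$ to zero [13]. The content of the theorem is that the unmodified update achieves it by itself.

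The bounds (11) hold for $\phi=1$ as well. By (4), DFP therefore minimizes every strongly convex function when $N\le2$. □

## 4. The BFGS Case

For BFGS, the decrease of the determinant nearly persists when very small eigenvalues are disregarded. Related estimates for the coefficients of $\det(I+\epsilon W)$ appear in [15].

**LEMMA 4.1.** *If $\phi=0$, $y\ne0$ and $\epsilon>0$, then*

$$\det(M_++\epsilon I)\le\big(a+2|u|\sqrt{\epsilon/\delta}\,\big)\det(M+\epsilon I).$$

*Proof.* Let $R:=(I+\epsilon W)^{-1}$ and $\theta:=\epsilon/(a\delta)$. By Lemma 2.1(ii) and the determinant formula for a rank-two correction,

$$\frac{\det(I+\epsilon W_+)}{\det(I+\epsilon W)}\le(1+\theta\langle Ru,s\rangle)^2-\theta^2|u|_R^2|s|_R^2\le1+2\theta\langle Ru,s\rangle.$$

Since $R\preceq I$ and $\epsilon R\preceq M$, we have $\langle Ru,s\rangle\le|u|\sqrt{\delta/\epsilon}$. Multiply by $\det M_+/\det M=a$. □

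**THEOREM 4.2.** *With $\phi=0$, Algorithm (B-AP2) minimizes $f$ in each of the following cases:*

*(i) $f$ is convex and differentiable on $\mathbb R^N$, with bounded level sets;*

*(ii) $f$ is uniformly convex of order $p$, with $(N-2)(p-2)<2$.*

*Proof.* Suppose that a run fails.

(i) We first show that $y_n\to0$. Let $(x,z)$ be a cluster point of $(x_{n+1},z_n)$. The gradient is continuous and $\nu_n\le\delta_n\to0$, so $\langle\nabla f(z)-\nabla f(x),z-x\rangle=0$. By convexity, $f(z)=f(x)+\langle\nabla f(x),z-x\rangle$. Then $\nabla f(x)$ is a subgradient at $z$, and so $\nabla f(x)=\nabla f(z)$. This proves $y_n\to0$.

Let $J$ be the set of indices $i$ with $\operatorname{tr}M_{i+1}>\operatorname{tr}M_i$. An update changes the trace by $(|y_i|^2/a_i-|g_i|^2)/\delta_i$. Therefore

$$a_i\le|y_i|^2/\gamma^2\qquad(i\in J).\tag{12}$$

Let $j=j(n)$ be the number of indices in $J$ smaller than $n$. An update at most doubles the trace, so $\Lambda_n\le C2^j$ and $\delta_i\ge c2^{-j}$ for $i\le n$. Since $\sum\delta_i<\infty$, we get $n\le C2^j$. In particular, $j\to\infty$.

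Take $\epsilon=c_08^{-j}$, where $c_0\le1$ is a small constant. As $\{u_i\}$ is bounded, we then have $2|u_i|\sqrt{\epsilon/\delta_i}\le1/n$ for all $i\le n$. Apply Lemma 4.1, bounding the factor by $1+1/n$ at each index outside $J$:

$$c_0^N8^{-Nj}\le\det(M_n+\epsilon I)\le C\prod_{i\in J,\ i<n}\Big(a_i+\frac1n\Big).$$

Take $j$-th roots. The left-hand side tends to $8^{-N}$. The right-hand side tends to $0$, by (12) and the arithmetic-geometric mean inequality. This is a contradiction.

(ii) Set $\beta:=1-2/p$. The assumption means that $(N-1)\beta<1$. From $\mu|u_i|^p\le\delta_i$ and Lemma 2.2, we get $|u_i|^2/\delta_i\le C\Lambda_n^\beta$ for $i\le n$.

Take $\epsilon=c_0n^{-2}\Lambda_n^{-\beta}$ with $c_0$ small. Each factor in Lemma 4.1 is then at most $1+1/n$, so $\det(M_i+\epsilon I)\le C$ for all $i\le n$. It follows that $\Lambda_n\epsilon^{N-1}\le C$, that is,

$$\Lambda_n^{1-(N-1)\beta}\le Cn^{2(N-1)}.$$

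Thus $\Lambda_n$ grows at most polynomially. By (8), so does $\operatorname{tr}W_n$, and hence $\det M_n\ge n^{-K}$ for some $K$ and all large $n$. Now (9) contradicts the polynomial bound on $\Lambda_n$. □

## 5. Convergence to a Nonoptimal Point

This section proves the negative half of each of the three assertions in the introduction.

**THEOREM 5.1.** *Assume one of the following:*

*(a) $0<\phi\le1$, $N\ge2$ and $p>2+1/(N-1)$;*

*(b) $\phi=1$, $N\ge12$ and $p=2$.*

*Then there is a continuously differentiable function $f$ on $\mathbb R^N$, uniformly convex of order $p$, on which some run of (B-AP2) converges to a point where $\nabla f\neq0$.*

As in the examples of Dai [6] and Mascarenhas [10] for line-search BFGS, we prescribe the run first and fit a function to it afterwards. We use the following theorem of Azagra and Mudarra [1].

**Extension theorem.** *Let $S\subset\mathbb R^N$ be compact. Let $F:S\to\mathbb R$, and let $G:S\to\mathbb R^N$ be continuous. Suppose that*

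$$D(X,Y):=F(Y)-F(X)-\langle G(X),Y-X\rangle\ge0\qquad(X,Y\in S),\tag{13}$$

*with equality only when $G(X)=G(Y)$. Then some convex $C^1$ function on $\mathbb R^N$ has values $F$ and gradients $G$ on $S$.*

Whitney's compatibility condition is automatic here, because $0\le D(X,Y)\le\langle G(Y)-G(X),Y-X\rangle$. We call $D(X,Y)$ the *gap* from $X$ to $Y$.

### 5.1. A special update

Let $d:=N-1$. Denote the canonical basis by $e_0,\dots,e_d$ and coordinates by superscripts. Consider matrices of the form

$$M=\frac1m\,vv^{\mathrm T}+\sum_{i=1}^dE_i\,e_ie_i^{\mathrm T},\qquad v^0=1,\quad m>0,\quad E_i>0.\tag{14}$$

Given $j\in\{1,\dots,d\}$ and positive numbers $t,\sigma,r,\chi$, set $\varepsilon:=E_j\sigma^2/(t^2m)$. Define $s,u\in\operatorname{span}(e_0,e_j)$ by

$$\begin{aligned}\langle v,s\rangle&=-tm,& s^j&=\sigma,\\ \langle v,u\rangle&=-tm\,\big(1+\varepsilon\chi r(1-r)\big),\qquad& u^j&=(1-\chi r)\,\sigma.\end{aligned}\tag{15}$$

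**LEMMA 5.2.** *Fix $\phi>0$, let $r$ and $\chi$ range over a compact subset of $]0,\infty[$, and let $y:=M(s-u)$. Then $\langle y,s\rangle>0$ and, as $\varepsilon\to0$,*

$$\langle y,u\rangle=E_j\sigma^2\chi r^2\,(1-\chi+O(\varepsilon)).\tag{16}$$

*The matrix $B_\phi(M,y,s)$ again has the form (14). Its coefficients $E_i$ are unchanged for $i\neq j$, and $v_+=v+qe_j$, where*

$$m_+=\frac{r^2}{\phi}\,m\,(1+O(\varepsilon)),\qquad E_j^+=\chi r^2E_j\,(1+O(\varepsilon)),\qquad q=\frac{tm}{\sigma}\,(1+O(\varepsilon)).\tag{17}$$

*Proof.* Replace the coordinates $x^0,x^j$ by $\xi:=\langle v,x\rangle/(tm)$ and $\zeta:=x^j/\sigma$, and divide the quadratic form of $M$ by $t^2m$. The update affects only the $(\xi,\zeta)$ block. In this block,

$$M=\operatorname{diag}(1,\varepsilon),\qquad s=(-1,1),\qquad y=\varepsilon\chi r\,(1-r,\,1).$$

Hence $\langle y,s\rangle=\varepsilon\chi r^2$ and $\langle y,u\rangle=\varepsilon\chi r^2\big(1-\chi-\varepsilon\chi(1-r)^2\big)$. Multiplication by $t^2m$ gives (16).

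By (2), the updated quadratic form is

$$\Theta\,(\xi+\zeta)^2+\varepsilon\chi\big((1-r)\xi+\zeta\big)^2,\qquad\Theta:=\frac{\varepsilon}{1+\varepsilon}+\phi(1+\varepsilon)\Big(\frac1r-\frac{\varepsilon}{1+\varepsilon}\Big)^2.$$

Its determinant is $\Theta\varepsilon\chi r^2$, and $\Theta=\phi/r^2+O(\varepsilon)$. Completing the square writes it as $A(\xi+B\zeta)^2+A'\zeta^2$, with

$$A=\frac{\phi}{r^2}(1+O(\varepsilon)),\qquad B=1+O(\varepsilon),\qquad A'=\varepsilon\chi r^2(1+O(\varepsilon)).$$

In the original coordinates, this is (17). □

### 5.2. The prescribed run

We number the iterations from a large odd integer $n_0$ and group them in pairs $(n,n+1)$, with $n$ odd. Both iterations of a pair use the same coordinate $j_n=j_{n+1}$. From one pair to the next, this coordinate runs cyclically through $1,\dots,d$. The first iteration of a pair raises $1/m$ at the expense of $E_j$. The second prepares the change of coordinate.

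Take $t_n:=1+1/n$ for all $n$. For odd $n$, take

$$\sigma_n=\sigma_{n+1}:=n^2m_n,\qquad\chi_{n+1}:=\chi_n,\qquad r_{n+1}:=1/\chi_n.$$

The table gives the remaining parameters, together with two comparison sequences.

| Case | $\chi_n$ ($n$ odd) | $r_n$ ($n$ odd) | $\bar m_n$ | $\bar E_n$ |
|---|---|---|---|---|
| (a) | $1/2$ | $\rho$ | $(2\rho/\phi)^n$ | $\rho^{n/d}$ |
| (b) | $1-1/n$ | $1-d/n$ | $n^{1-d}$ | $1/n$ |

In case (a), we fix $\rho\in\,]0,\phi/2[$ so small that

$$(2\rho/\phi)^{p-2}<\rho^{1/d}.\tag{18}$$

This is possible because $p-2>1/d$. In case (b), we have $d\ge11$. In both cases, therefore,

$$n^9\bar m_n\to0,\qquad n^{10}\bar m_n\bar E_n\to0.\tag{19}$$

Start from $v=e_0$, $m=\bar m_{n_0}$ and $E_i=\bar E_{n_0}$ for all $i$. Generate $s_n,u_n,y_n$ and $M_{n+1}$ as in Lemma 5.2. Below, constants are independent of both $n$ and $n_0$, and $\asymp$ denotes equality up to such constant factors.

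**LEMMA 5.3.** *If $n_0$ is large enough, then for all $n\ge n_0$ and $1\le i\le d$,*

$$m_n\asymp\bar m_n,\quad E_{i,n}\asymp\bar E_n,\quad\sigma_n\asymp n^2\bar m_n,\quad\varepsilon_n\asymp\bar\varepsilon_n:=n^4\bar m_n\bar E_n,\quad q_n\asymp n^{-2}.$$

*Proof.* First disregard the factors $1+O(\varepsilon)$ in (17). The pair $(n,n+1)$ then multiplies $m$ by $(r_n/(\phi\chi_n))^2$ and $E_{j_n}$ by $r_n^2$. In case (a), these multipliers equal $\bar m_{n+2}/\bar m_n$ and $\bar E_{n+2d}/\bar E_n$. In case (b), the same is true up to factors $1+O(n^{-2})$.

Now fix a small $\epsilon_0>0$. As long as $\sum_{n_0\le i<n}\varepsilon_i\le\epsilon_0$, the products of the disregarded factors stay between two positive constants. The first four estimates then hold at index $n$. By (19), $\sum\bar\varepsilon_n<\infty$. So for large $n_0$, induction shows that the sum never exceeds $\epsilon_0$. The last estimate follows from (17). □

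Since $\sum q_n<\infty$, the vectors $v_n$ converge to some $v_\infty$ with $v_\infty^0=1$. By (15),

$$|s_n|\le C\sigma_n,\qquad|u_n|\le C\big(m_n+|1-\chi_nr_n|\sigma_n\big).\tag{20}$$

Define $x_n:=-\sum_{i\ge n}s_i$ and $z_n:=x_{n+1}+u_n$. We call $x_{n+1}$ and $z_n$ the *points of index $n$*. All points of index at least $n$ have norm at most $CR_n$, where

$$R_n:=n^3\bar m_n.$$

For large $n_0$, both $R_n$ and $\bar\varepsilon_n$ decrease to zero. The gradients to be interpolated are $G(x_{n+1}):=-M_ns_n$ and $G(z_n):=-M_nu_n$. By (14), (15) and the bound $E_{j_n,n}\sigma_n=O(\varepsilon_n)$,

$$G(X)=t_nv_n+O(\bar\varepsilon_n)\quad\text{for } X \text{ of index } n.\tag{21}$$

### 5.3. The objective function

We first treat the approximate gradients $t_nv_n$.

**LEMMA 5.4.** *For large $n_0$, there are affine functions $L_n$, with gradients $t_nv_n$, that have the following property. If $Y$ has index $k$, if $i\ne k$, and if $n=\min(i,k)$, then*

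$$L_k(Y)-L_i(Y)\ge cn^{-3}\bar m_n.$$

*Proof.* Each of the coordinates $1,\dots,d$ is nondecreasing along the sequence $\dots,x_{n+1},z_n,x_{n+2},z_{n+1},\dots$ Indeed, for odd $n$ we have $0\le u_n^{j_n}\le\sigma_n=s_{n+1}^{j_n}$, and for even $n$ the vector $u_n$ is a multiple of $e_0$.

Choose affine functions $\ell_n$, with gradients $v_n$, such that

$$\ell_{n+1}(x)-\ell_n(x)=q_n\,\big(x^{j_n}-x_{n+2}^{j_n}\big).$$

This difference is nonpositive at points of index at most $n$, and nonnegative at points of larger index. Hence, for $Y$ of index $k$,

$$H(Y):=\ell_k(Y)\ge\ell_i(Y)\quad\text{for all }i.\tag{22}$$

Next we show that $H$ decreases along the sequence. We have $H(z_n)<H(x_{n+1})$ because $\langle v_n,u_n\rangle<0$. Since $\ell_n$ and $\ell_{n+1}$ agree at $x_{n+2}$,

$$H(z_n)-H(x_{n+2})=\langle v_n,u_n-s_{n+1}\rangle=t_{n+1}m_{n+1}-t_nm_n(1+O(\varepsilon_n))+q_ns_{n+1}^{j_n}.$$

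For odd $n$, (17) shows that the last term is $t_nm_n(1+O(\varepsilon_n))$, so the total is at least $c\bar m_n$. For even $n$, the last term is nonnegative, and

$$m_{n+1}\ge\chi_n^{-2}m_n(1-C\varepsilon_n),\qquad\chi_n^{-2}\ge1+2/n.$$

Both $t_n-t_{n+1}$ and $\varepsilon_n$ are $o(1/n)$. For either parity, then,

$$H(z_n)-H(x_{n+2})\ge c\,\bar m_n/n.\tag{23}$$

Let $b_n$ be the midpoint of $H(z_n)$ and $H(x_{n+2})$. Choose affine functions $\Phi_n$ of one variable, with slopes $t_n$, such that

$$\Phi_{n+1}(\xi)-\Phi_n(\xi)=(t_n-t_{n+1})(b_n-\xi).$$

Set $L_n:=\Phi_n\circ\ell_n$. Since $\Phi_i$ is increasing, (22) gives

$$L_k(Y)-L_i(Y)\ge\Phi_k(H(Y))-\Phi_i(H(Y))=\sum_{l=\min(i,k)}^{\max(i,k)-1}(t_l-t_{l+1})\,|b_l-H(Y)|.$$

The equality holds because $b_l>H(Y)$ for $l<k$, and $b_l<H(Y)$ for $l\ge k$. By (23), the first term of the sum is at least $cn^{-3}\bar m_n$. □

*Proof of Theorem 5.1.* Assign the values

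$$F(x_{n+1}):=L_n(x_{n+1}),\qquad F(z_n):=F(x_{n+1})+\tfrac12\langle G(x_{n+1})+G(z_n),u_n\rangle.$$

By (21), $F(z_n)=L_n(z_n)+O(\bar\varepsilon_nR_n)$. We now bound the gaps (13) from below.

*Points of different indices.* Let $n$ be the smaller index. Lemma 5.4 and (21) give

$$D(X,Y)\ge cn^{-3}\bar m_n-C\bar\varepsilon_nR_n=n^{-3}\bar m_n\,\big(c-Cn^{10}\bar m_n\bar E_n\big).$$

Also $R_n^2=(n^{-3}\bar m_n)(n^9\bar m_n)$. By (19), we can therefore fix $n_0$ so large that

$$D(X,Y)\ge cR_n^2.\tag{24}$$

*Points of the same index $n$.* Both gaps equal $\frac12\langle y_n,u_n\rangle$. By (16), this is at least $c\bar E_n\sigma_n^2(1-\chi_n)$.

In case (a), (20) gives $|u_n|\le C\sigma_n$, and (18) gives $R_n^{p-2}\le C\bar E_n$. In case (b), the gaps are at least $c\sigma_n^2/n^2$, and (20) gives $|u_n|\le C\sigma_n/n$. In both cases,

$$D(X,Y)\ge cR_n^{p-2}|u_n|^2>0.\tag{25}$$

*The limit point.* All gaps are positive and $G$ is bounded. Hence the points are distinct, and $F$ is Lipschitz on them. Add the origin, with $G(0):=v_\infty$ and $F(0):=\lim F(x_n)$. By passage to the limit, (24) holds in both directions between the origin and any point of index $n$. The resulting set $S$ is compact, and $G$ is continuous on $S$ by (21).

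*Extension.* The gap from $X$ to $Y$ of the function $|x|^p$ is at most $C\max(|X|,|Y|)^{p-2}|X-Y|^2$. By (24) and (25), this is at most $CD(X,Y)$. So for small $\eta>0$, the data obtained by subtracting the values and gradients of $\eta|x|^p$ from $(F,G)$ still have positive gaps between distinct points.

The extension theorem provides a convex $C^1$ function $f_0$ that matches these data. Set

$$f:=f_0+\eta|\cdot|^p.$$

This function is $C^1$, and it satisfies (3) because $|\cdot|^p$ does. By construction,

$$\nabla f(x_{n+1})=M_n(x_n-x_{n+1}),\qquad\nabla f(z_n)=M_n(x_{n+1}-z_n).$$

These are the optimality conditions for $x_{n+1}=P_{M_n}(x_n)$ and $z_n=P_{M_n}(x_{n+1})$. Thus (B-AP2), started from $(x_{n_0},M_{n_0})$, generates the prescribed run. This run converges to $0$, where $\nabla f(0)=v_\infty\neq0$. □

**REMARK 5.5.** The experiments reported in [2, Remark 1.2] suggested that some eigenvalues of $M_n$ tend to zero, which was considered harmless for the regularization. In the runs above, $N-1$ eigenvalues tend to zero. This is what allows the remaining one to grow fast enough to violate (4), although the determinant decreases. □

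## 6. Conclusion

When the proximal metric is updated from its own regularization, its determinant cannot increase, and uniform convexity limits how fast its small eigenvalues can decay. For $0<\phi<1$, the balance between these two effects gives the exact critical order $2+1/(N-1)$. BFGS converges beyond this order, and on all differentiable convex functions with bounded level sets. For DFP, the guaranteed decrease of the determinant in Lemma 2.1(i) disappears, and even strong convexity together with differentiability does not suffice when $N\ge12$.

We have not determined the exact critical order for BFGS, nor the least dimension in which DFP fails on a strongly convex function, which lies between 3 and 12. Our convergence theorems also assume exact proximal points. Extending them to bundle approximations would require additional control of the secant pairs.
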